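\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}

\title{The comparison of calibrated likelihood functions:\\ when one multiclass model can simulate another}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is at least as useful as another, for all priors and all costs, when its output can be turned into the output of the other without knowing the class. This is Blackwell's order. For more than two classes, the known sufficient conditions in terms of divergences need an unspecified number of repeated observations, and they exclude the Gaussian model of linear discriminant analysis. We remove both limitations. Consider $D$ classes, and log-likelihood-ratios whose variance is at most $v$ under every exponential tilt. We show that one model simulates another exactly as soon as all its multivariate R\'enyi divergences are larger by $10\sqrt{v\log 4D}$, and that this margin is optimal up to a constant factor. The proof places the class-conditional distributions in a single exponential family. As an application, we find the exact rate at which observations from one Gaussian discriminant model can be converted into observations from another. With up to three classes, affine processing is optimal. With four classes, non-linear processing can have a positive rate where affine processing produces nothing. In general, comparing two Gaussian models is coNP-hard.
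\end{abstract}

\section{Introduction}

The comparison of experiments goes back to \citet{blackwell1951,blackwell1953}. An \emph{experiment} $P=(P_1,\dots,P_D)$ gives the distribution of an observation under each of $D$ hypotheses, or classes. It \emph{dominates} an experiment $Q$, written $P\succeq Q$, if there is a Markov kernel $K$ such that
\begin{equation}\label{eq:blackwell}
P_iK=Q_i\qquad\text{for all } i\in\{1,\dots,D\}.
\end{equation}
Whoever observes $P$ can then simulate $Q$, and so does at least as well in every decision problem. In machine learning, this is the refinement order between calibrated predictors \citep{degroot1983,brocker2009,tang2026}. It is also the way to compare two feature representations without fixing a task \citep{vanrooyen2014}.

In this paper, we ask when Equation~\ref{eq:blackwell} holds, in particular for Gaussian classes with a shared covariance. The equality has to be exact. When the classes are well separated, guessing the class and resampling simulates any $Q$ with a small error in total variation. But this says nothing about small error probabilities, extreme priors or unbalanced costs, which are the situations where calibrated evidence is needed.

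Two lines of work bear on the question. The first concerns Gaussian experiments whose parameter ranges over a whole linear space. There, domination is the Loewner order of the information matrices, and an affine map followed by additive noise is enough (\citealp{hansen1974}; see also \citealp{torgersen1991}, and \citealp{kolchinsky2026} for a recent use). With finitely many classes, the kernel has fewer constraints to satisfy, and this gives only a sufficient condition.

The second concerns $N$ repeated observations. For two hypotheses, \citet{mu2021} showed that R\'enyi divergences generically decide whether $P^{\otimes N}\succeq Q^{\otimes N}$ for large $N$. They bounded the required $N$, and raised the problem of more than two hypotheses. \citet{farooq2024} solved it for finite sample spaces with a multivariate family of R\'enyi divergences, and \citet{verhagen2025} relaxed their support conditions. These proofs go through a non-constructive theorem on preordered semirings \citep{fritz2021}. They give neither a kernel nor a value of $N$, and they do not apply to Gaussian classes, whose likelihood ratios are unbounded. To our knowledge, two questions have therefore remained open for $D\geq3$. How large an advantage in divergence guarantees domination? And when does one Gaussian discriminant model dominate another?

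Both can be stated using the description of calibrated likelihood functions given by \citet{noe2025}, who do not consider the comparison of two models. Section~\ref{sec:background} recalls their idempotence property and a related exponential family. Section~\ref{sec:main} states our general result, and Section~\ref{sec:gauss} applies it to Gaussian classes. The longer proofs are in the appendices.

The contributions are the following:
\begin{itemize}
\item We prove that a gap of $10\sqrt{v\log 4D}$ between the R\'enyi divergences implies exact domination, on arbitrary sample spaces and for possibly unbounded likelihood ratios (Theorem~\ref{th:main}). This gives an explicit sample size, logarithmic in $D$ (Corollary~\ref{cor:samples});
\item We prove that the order $\sqrt{v\log D}$ cannot be improved (Theorem~\ref{th:lower});
\item We determine the conversion rate between any two Gaussian discriminant models, and show that the Loewner order stops being necessary at exactly four classes (Theorem~\ref{th:gauss} and Section~\ref{sec:four});
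\item We prove that deciding domination between two such models is coNP-hard (Theorem~\ref{th:hard}).
\end{itemize}

\section{From calibrated likelihood functions to R\'enyi divergences}\label{sec:background}

Throughout, $D\geq2$ and the $P_i$ have positive densities $p_i$ with respect to a $\sigma$-finite measure $dx$. The same holds for the $Q_i$, with densities $q_i$ and a measure $dy$. The log-likelihood-ratios (LLRs) are $\ell^P_{ij}=\log(p_i/p_j)$. We write $e_1,\dots,e_D$ for the canonical basis of $\R^D$, $\lVert\cdot\rVert$ for the Euclidean norm and $\lVert\cdot\rVert_1$ for the $\ell_1$ norm.

\subsection{Idempotence and exponential tilts}

The isometric-log-ratio transformation \citep{egozcue2003} turns a likelihood function into a vector $l(x)=\sum_i u_i\log p_i(x)\in\R^{D-1}$. Here $u_1,\dots,u_D$ are the columns of a matrix whose rows are orthonormal and sum to zero. In these coordinates, Bayes' rule is a translation, and $\ell^P_{ij}=\langle u_i-u_j,l\rangle$. \citet{noe2025} characterize calibration by \emph{idempotence}: computing the likelihood function of $l$ must return $l$. If $\mathcal L_i$ is the distribution of $l$ under the $i$th hypothesis, this reads
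\begin{equation}\label{eq:idem}
\frac{d\mathcal L_i}{d\mathcal L_j}(l)=\exp\langle u_i-u_j,l\rangle .
\end{equation}
A calibrated classifier is thus an experiment whose $D$ distributions are exponential tilts of one another.\footnote{In decision theory, the corresponding object is Blackwell's standard experiment.} We will use all the other tilts as well. For $\alpha\in\R^D$ with $\sum_i\alpha_i=1$, let
\begin{equation}
\Lambda_P(\alpha)=\log\int\prod_i p_i^{\alpha_i}\,dx,\qquad p_\alpha=e^{-\Lambda_P(\alpha)}\prod_i p_i^{\alpha_i},
\end{equation}
and let $P_\alpha$ be the distribution with density $p_\alpha$.

\begin{definition}
Let $v>0$. The experiment $P$ is \emph{$v$-regular} if, for every $\alpha$ with $\sum_i\alpha_i=1$, $\Lambda_P(\alpha)$ is finite and $\Var_{P_\alpha}(\ell^P_{ij})\leq v$ for all $i,j$.
\end{definition}

For such an experiment, $\Lambda_P$ is smooth and convex, and vanishes at each $e_k$. Its first and second derivatives in the direction $e_i-e_j$ are the mean and the variance of $\ell^P_{ij}$ under $P_\alpha$.

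\paragraph{Example:} An experiment whose LLRs lie in $[-c,c]$ is $c^2$-regular. The Gaussian experiment $P_i=\cN(\mu_i,I)$ is regular with $v=\max_{i,j}\lVert\mu_i-\mu_j\rVert^2$. Independent observations add their vectors $l$, so they add their functions $\Lambda$ and their constants $v$.

\subsection{The multivariate R\'enyi divergences}

In the hyperplane $\sum_i\alpha_i=1$, let $\cA_0$ be the closed probability simplex, and let $\cA_k$ be the set where $\alpha_i\leq0$ for all $i\neq k$. Let $\cA$ be the union of $\cA_0,\dots,\cA_D$ with the points $e_1,\dots,e_D$ removed. Following \citet{farooq2024}, define for $\alpha\in\cA$
\begin{equation}
R_\alpha(P)=\frac{\Lambda_P(\alpha)}{\max_i\alpha_i-1}\geq 0 .
\end{equation}
For two regular experiments, we set
\begin{equation}
\gap(P,Q)=\inf_{\alpha\in\cA}\big(R_\alpha(P)-R_\alpha(Q)\big).
\end{equation}
The following data-processing inequality is known. We recall its proof because Equation~\ref{eq:coupling} is needed later.

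\begin{proposition}\label{prop:dpi}
If $P$ and $Q$ are regular and $P\succeq Q$, then $\gap(P,Q)\geq0$.
\end{proposition}
\begin{proof}
Draw $X\sim P_k$ and $Y\sim K(\cdot\mid X)$. Then
\begin{equation}\label{eq:coupling}
\E\big[\exp\ell^P_{ik}(X)\mid Y\big]=\exp\ell^Q_{ik}(Y),
\end{equation}
because both sides integrate to $Q_i(B)$ on each event $\{Y\in B\}$. The function $t\mapsto\prod_{i\neq k}t_i^{\alpha_i}$ on the positive orthant is concave for $\alpha\in\cA_0$ and convex for $\alpha\in\cA_k$. Jensen's inequality gives $\Lambda_P\leq\Lambda_Q$ on $\cA_0$ and $\Lambda_P\geq\Lambda_Q$ on $\cA_k$.
\end{proof}

\section{The comparison of calibrated likelihood functions}\label{sec:main}

\subsection{The gap that guarantees domination}

Our main result is a converse to Proposition~\ref{prop:dpi}.

\begin{theorem}\label{th:main}
Let $P$ and $Q$ be $v$-regular experiments with $D$ hypotheses. If
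\[
\gap(P,Q)\geq10\sqrt{v\log 4D},
\]
then $P\succeq Q$.
\end{theorem}

In other words, it is enough that the advantage of $P$ exceeds, by a constant factor, the typical size of the largest fluctuation among the LLRs. Neither the size nor the dimension of the sample spaces plays a role.

The proof is in Appendix~\ref{app:main}, and builds the kernel from three parts. An input that is typical of a class is sent to an output that is typical of the same class. An input that is typical of no class is sent to a suitable tilt $Q_\alpha$; the divergences indexed by $\cA_0$ guarantee that $Q$ has room for it. Finally, the rare outputs of each class are supplied from a suitable tilt $P_\alpha$; the divergences indexed by $\cA_k$ guarantee that $P$ has enough mass for them. Each part is cut out in likelihood coordinates. Its mass under one hypothesis then controls its mass under all the others. The remaining errors are uniformly small in ratio, and a contraction argument removes them.

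\subsection{The optimality of the gap}

\begin{theorem}\label{th:lower}
For every $D\geq3$ and every $v\geq900\log D$, there are $v$-regular experiments $P$ and $Q$ with $D$ hypotheses such that $\gap(P,Q)\geq10^{-4}\sqrt{v\log D}$ and $P\not\succeq Q$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a Gaussian restricted to a lattice. This has almost the same divergences as a continuous Gaussian, but its likelihood functions stay far from those it would have to reproduce.

\subsection{Repeated observations}

With $N$ observations, the gap is multiplied by $N$, while the threshold of Theorem~\ref{th:main} is only multiplied by $\sqrt N$.

\begin{corollary}\label{cor:samples}
Let $P$ and $Q$ be $v$-regular.
\begin{enumerate}
\item[(i)] If $g=\gap(P,Q)>0$, then $P^{\otimes N}\succeq Q^{\otimes N}$ for every $N\geq100\,v\log(4D)/g^2$.
\item[(ii)] Let $b=\min_{i\neq j}\big(-\log\int\sqrt{p_ip_j}\,dx\big)$. Let $\varrho$ be the largest number such that $R_\alpha(P)\geq\varrho R_\alpha(Q)$ on $\cA$. Assume that $b>0$ and $0<\varrho<\infty$. Then $P^{\otimes N}\succeq Q^{\otimes M}$ requires $M\leq\varrho N$, and it holds whenever
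\[
M\leq\varrho N-\frac{10\varrho}{b}\sqrt{\max(1,\varrho)\,Nv\log 4D}.
\]
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:samples} for a proof. For finite sample spaces, the existence of some sufficient $N$ and the limiting rate $\varrho$ are known \citep{farooq2024,verhagen2025}. The explicit bounds are new, and so is the case of unbounded likelihood ratios with $D\geq3$.

\section{Application: the comparison of linear discriminant models}\label{sec:gauss}

Consider two Gaussian models, each with its own shared covariance. After whitening, they are
\begin{equation}
P_i=\cN(\mu_i,I),\qquad Q_i=\cN(\nu_i,I),
\end{equation}
possibly in spaces of different dimensions. \citet{noe2025} showed that a calibrated likelihood function that is normal under one hypothesis must be of this form. They also related the covariance $\Sigma_P$ of $l$ to the $\binom D2$ divergences $d_{ij}=\KL(P_i\Vert P_j)=\frac12\lVert\mu_i-\mu_j\rVert^2$. In terms of these divergences, completing the square gives
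\begin{equation}\label{eq:gaussLambda}
\Lambda_P(\alpha)=-\sum_{i<j}\alpha_i\alpha_jd_{ij}.
\end{equation}

\subsection{The conversion rate}

Let $\lambda\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:lambda}
\Big\lVert\sum_{i\neq k}\beta_i(\nu_i-\nu_k)\Big\rVert\leq\lambda\,\Big\lVert\sum_{i\neq k}\beta_i(\mu_i-\mu_k)\Big\rVert\qquad\text{for all $k$ and all }\beta\geq0,
\end{equation}
with $\lambda=\infty$ if no finite constant works. It measures how much the distance from a class mean to an average of the other means can grow when going from $P$ to $Q$.

Let $\lambda_{\mathrm{aff}}\geq\lambda$ be defined in the same way, but with coefficients $\beta_i$ of any sign. The condition $\lambda_{\mathrm{aff}}\leq1$ is the Loewner order between $\Sigma_P$ and $\Sigma_Q$, since $\sum_ic_i\log p_i$ has variance $\lVert\sum_ic_i\mu_i\rVert^2$ when $\sum_ic_i=0$. It holds exactly when there is a linear map $T$ of norm at most one with $T(\mu_i-\mu_1)=\nu_i-\nu_1$ for all $i$. In that case,
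\begin{equation}\label{eq:affine}
Y=\nu_1+T(X-\mu_1)+W,\qquad W\sim\cN(0,I-TT^\top)\text{ independent of }X,
\end{equation}
simulates $Q$. Conversely, matching means and covariances shows that any simulation by an affine map and independent noise provides such a $T$.

\begin{theorem}\label{th:gauss}
Assume that the $\mu_i$ are distinct. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest distances between them.
\begin{enumerate}
\item[(i)] If $P\succeq Q$, then $\lambda\leq1$.
\item[(ii)] If $(1-\lambda^2)\Delta_{\min}^2\geq40\,\Delta_{\max}\sqrt{\log 4D}$, then $P\succeq Q$.
\item[(iii)] If $0<\lambda<\infty$, the largest $M$ such that $P^{\otimes N}\succeq Q^{\otimes M}$ is $N/\lambda^2-O(\sqrt N)$.
\item[(iv)] If $D\leq3$, then $\lambda=\lambda_{\mathrm{aff}}$, and $P\succeq Q$ if and only if $\lambda\leq1$.
\end{enumerate}
\end{theorem}

In other words, the quadratic forms given by $\Sigma_P$ and $\Sigma_Q$ only have to be compared in the directions that oppose one class to a weighted group of others. Directions that oppose two groups of classes impose no further constraint on the rate. The proof is in Appendix~\ref{app:gauss}.\footnote{The cases left out of (iii) are degenerate. If $\lambda=0$, $Q$ carries no information. If $\lambda=\infty$, (i) shows that no number of observations of $P$ gives even one observation of $Q$.}

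\subsection{A four-class example}\label{sec:four}

Index the classes by $\sigma\in\{-1,1\}^2$, and let
\[
\mu_\sigma=(\sigma_1,\sigma_2),\qquad\nu_\sigma=(\sigma_1,\sigma_2,\sigma_1\sigma_2).
\]
The means of $P$ form a square, and those of $Q$ form a regular tetrahedron. No affine map sends the former to the latter, however many observations of $P$ are stacked.

By symmetry, $\lambda$ can be computed at the class $(1,1)$. Give weights $\beta_1,\beta_2$ to its neighbors in the square, and $\beta_3$ to the opposite corner. Then
\[
\lambda^2=1+\max_{\beta\geq0,\ \beta\neq0}\frac{(\beta_1+\beta_2)^2}{(\beta_1+\beta_3)^2+(\beta_2+\beta_3)^2}=3 .
\]
So $N$ observations of the square give $N/3-O(\sqrt N)$ exact observations of the tetrahedron. Affine processing gives none, and comparing the classes two at a time would wrongly suggest $N/2$.

\paragraph{The role of the separation.} Now use the means $t\mu_\sigma$ and $t\nu_\sigma/2$, so that $\lambda^2=3/4$ for every $t>0$. Theorem~\ref{th:gauss}(ii) gives $P\succeq Q$ for $t\geq200$. For small $t$, however, domination fails. The function $\sum_\sigma\sigma_1\sigma_2p_\sigma$ is a product of two differences of Gaussian densities, so its $L^1$ norm is $O(t^2)$. The $L^1$ norm of $\sum_\sigma\sigma_1\sigma_2q_\sigma$ is at least of order $t$, as one sees by integrating it against the sign of the third coordinate. A kernel cannot increase this norm. Hence, from four classes on, no scale-invariant criterion describes the order, and (ii) needs some assumption on the separation.

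\subsection{Regarding the complexity of the comparison}

For finite sample spaces, domination is a linear program. For linear normal models, it is an eigenvalue computation. The Gaussian model with finitely many classes is harder than both.

\begin{theorem}\label{th:hard}
Given the rational matrices of pairwise Kullback-Leibler divergences of two Gaussian discriminant models $P$ and $Q$, it is coNP-hard to decide whether $P\succeq Q$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Equation~\ref{eq:lambda} is a copositivity condition, and testing copositivity is known to be hard \citep{murty1987}. The explicit threshold in Theorem~\ref{th:gauss}(ii) is what allows a reduction of polynomial size.

\section{Conclusion and perspectives}

We have shown that the multivariate R\'enyi divergences decide Blackwell's order between regular experiments up to a margin of order $\sqrt{v\log D}$, and that this order is optimal. For Gaussian classes with a shared covariance, this gives the exact conversion rate $1/\lambda^2$. It agrees with the affine rate up to three classes, and can exceed it from four classes on.

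Some questions are left. For $D\geq4$, we give no exact criterion for Gaussian models with $\lambda\leq1<\lambda_{\mathrm{aff}}$ that miss the threshold of Theorem~\ref{th:gauss}(ii). Theorem~\ref{th:lower} shows that Theorem~\ref{th:main} is optimal, but we do not claim that the bounds of Corollary~\ref{cor:samples} are optimal for product experiments. Our kernel is the limit of a geometrically convergent iteration, but we have not studied the cost of sampling from it. Finally, regularity excludes Gaussian classes with unequal covariances, for which some R\'enyi divergences are infinite.

\appendix

\section{Proof that a large gap implies domination}\label{app:main}

This appendix proves Theorem~\ref{th:main}. Exponential tilting is the classical tool of Cram\'er. Large deviations were used for the two-hypotheses problem by \citet{mu2021}, and for the stochastic ordering of multidimensional random walks by \citet{fritz2020}.

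\subsection*{Notation and typical sets}

Set
\[
L=3\log 4D,\qquad s=\sqrt{2vL},\qquad\zeta=D^2e^{-L}=\frac1{64D},\qquad\varepsilon=4D\zeta=\frac1{16}.
\]
Since $4s=\sqrt{96\,v\log4D}$, the gap is at least $4s$. With $r(\alpha)=|1-\max_i\alpha_i|$, this gives
\begin{equation}\label{eq:gapuse}
\Lambda_P-\Lambda_Q\leq-4s\,r\ \text{ on }\cA_0,\qquad\Lambda_P-\Lambda_Q\geq4s\,r\ \text{ on }\cA_1,\dots,\cA_D .
\end{equation}
For $i\neq k$, the function $f(t)=\Lambda_P((1-t)e_k+te_i)$ satisfies $f(0)=f(1)=0$, $f'(0)=-\KL(P_k\Vert P_i)$ and $f''\leq v$. Taylor's formula gives the second inequality below. Letting $t\downarrow0$ in Equation~\ref{eq:gapuse} gives the first:
\begin{equation}\label{eq:kl}
\KL(Q_k\Vert Q_i)+4s\leq\KL(P_k\Vert P_i)\leq v/2 .
\end{equation}
In particular $v\geq8s$, so that $s=2vL/s\geq L$ and $e^{-s}\leq\varepsilon/D$.

Define the typical set of the tilt $\alpha$ by
\[
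T^P_\alpha=\big\{x:\ |\ell^P_{ij}(x)-\E_{P_\alpha}\ell^P_{ij}|\leq s\ \text{ for all }i,j\big\},
\]
and define $T^Q_\alpha$ in the same way. Under $P_\alpha$, the cumulant generating function of $\ell^P_{ij}$ is $t\mapsto\Lambda_P(\alpha+t(e_i-e_j))-\Lambda_P(\alpha)$, whose second derivative is at most $v$. Chernoff's bound and a union bound over ordered pairs give
\begin{equation}\label{eq:typical}
P_\alpha(T^P_\alpha)\geq1-\zeta,\qquad Q_\alpha(T^Q_\alpha)\geq1-\zeta .
\end{equation}

Let $A_k=T^P_{e_k}$ and $B_k=T^Q_{e_k}$. By Equation~\ref{eq:kl}, $\ell^P_{ik}<0$ on $A_k$ for all $i\neq k$. The sets $A_1,\dots,A_D$ are therefore disjoint. Let $A_0$ be the complement of their union.

We call a pair $(x,y)$ \emph{$k$-safe} if $\ell^P_{ik}(x)\leq\ell^Q_{ik}(y)-s$ for all $i\neq k$. Such a pair satisfies
\begin{equation}\label{eq:safe}
\frac{p_i(x)\,q_k(y)}{q_i(y)}\leq\frac{\varepsilon}{D}\,p_k(x)\qquad\text{for all }i\neq k .
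\end{equation}
Every pair in $A_k\times B_k$ is $k$-safe, because
\[
\ell^P_{ik}(x)\leq-\KL(P_k\Vert P_i)+s\leq-\KL(Q_k\Vert Q_i)-3s\leq\ell^Q_{ik}(y)-2s .
\]

\subsection*{An envelope for the tilts}

For a non-negative vector $\beta=(\beta_i)_{i\neq k}$, write
\[
\alpha_k^{\pm}(\beta)=e_k\pm\sum_{i\neq k}\beta_i(e_i-e_k).
\]
Every $\alpha\in\cA_0$ whose largest coordinate is the $k$th has the form $\alpha_k^+(\beta)$. The points of $\cA_k$ are the $\alpha_k^-(\beta)$. In both cases, $r(\alpha)=\lVert\beta\rVert_1$.

The next lemma uses Maurey's random rounding, in the way that \citet{barron2008} use it to read an $\ell_1$ penalty as a code length.

\begin{lemma}\label{lem:envelope}
For each $k$ and each sign, there is a measurable function $G^{P}_{k,\pm}$, finite almost everywhere, such that
\[
p_{\alpha_k^\pm(\beta)}(x)\,e^{-s\lVert\beta\rVert_1}\leq G^P_{k,\pm}(x)\ \text{ for all $x$ and all }\beta\geq0,\qquad\int_{A_k^c}G^P_{k,\pm}\,dx\leq2\zeta .
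\]
The same holds for $Q$, with $B_k$ in place of $A_k$.
\end{lemma}
\begin{proof}
Write $\alpha(\beta)$ for $\alpha_k^\pm(\beta)$, let $\delta=s/v$, and set
\[
G(x)=\sum_{n\in\Z_{\geq0}^{D-1}}e^{-L\lVert n\rVert_1}\,p_{\alpha(\delta n)}(x).
\]
The term $n=0$ is $p_k$, whose integral over $A_k^c$ is at most $\zeta$. The other terms have total integral $(1-e^{-L})^{-(D-1)}-1\leq2De^{-L}\leq\zeta$.

Now fix $\beta$, and let the $N_i$ be independent Poisson variables with means $\beta_i/\delta$. Then $\delta N_i$ has mean $\beta_i$ and variance $\delta\beta_i$. The second derivative of $\beta\mapsto\Lambda_P(\alpha(\beta))$ in each coordinate lies in $[0,v]$. Replacing the coordinates one at a time therefore gives
\[
\E\,\Lambda_P(\alpha(\delta N))\leq\Lambda_P(\alpha(\beta))+\frac{v\delta}2\lVert\beta\rVert_1=\Lambda_P(\alpha(\beta))+\frac s2\lVert\beta\rVert_1 .
\]
The function $\log p_{\alpha(\beta)}(x)+\Lambda_P(\alpha(\beta))$ is affine in $\beta$, and $L=s\delta/2$. Hence
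\[
\log p_{\alpha(\beta)}(x)-s\lVert\beta\rVert_1\leq\E\big[\log p_{\alpha(\delta N)}(x)-L\lVert N\rVert_1\big]\leq\log G(x).\qedhere
\]
\end{proof}

We remove from the sample space of $Q$ the null set on which some $G^Q_{k,-}$ is infinite.

\subsection*{Where the atypical inputs go}

\begin{lemma}\label{lem:absorb}
There is a transition density $\kappa(y\mid x)$ such that, for all $i$ and $y$,
\[
\int_{A_0}p_i(x)\,\kappa(y\mid x)\,dx\leq\varepsilon\,q_i(y).
\]
\end{lemma}
\begin{proof}
Let $\alpha=\alpha(x)$ maximize, over $\cA_0$, the strictly concave function\footnote{The quadratic term plays the same role as in the $Q$-aggregation of \citet{dai2012}.}
\[
\sum_j\alpha_j\log p_j(x)-\Lambda_Q(\alpha)-\frac s2\lVert\alpha\rVert^2 .
\]
The maximizer is a continuous function of the $\log p_j(x)$. Let $\kappa(\cdot\mid x)$ be the density of $Q_\alpha$ conditioned on $T^Q_\alpha$.

For every $i$, the derivative of the objective in the direction $e_i-\alpha$ is non-positive. That is,
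\[
\sum_j\alpha_j\,\E_{Q_\alpha}\ell^Q_{ji}\leq\sum_j\alpha_j\,\ell^P_{ji}(x)+s\big(\alpha_i-\lVert\alpha\rVert^2\big).
\]
For $y\in T^Q_\alpha$, the sum $\sum_j\alpha_j\ell^Q_{ji}(y)$ exceeds the left-hand side by at most $s(1-\alpha_i)$, since $\ell^Q_{ii}=0$. Moreover, $1-\lVert\alpha\rVert^2\leq2r(\alpha)$. Therefore
\[
\log\frac{q_\alpha(y)}{q_i(y)}+\Lambda_Q(\alpha)\leq\log\frac{p_\alpha(x)}{p_i(x)}+\Lambda_P(\alpha)+2s\,r(\alpha).
\]
Equations~\ref{eq:gapuse} and~\ref{eq:typical}, and then Lemma~\ref{lem:envelope}, give for all $x$ and $y$
\[
p_i(x)\,\kappa(y\mid x)\leq2q_i(y)\,p_\alpha(x)\,e^{-s\,r(\alpha)}\leq2q_i(y)\sum_kG^P_{k,+}(x).
\]
Since $A_0\subset A_k^c$ for every $k$, the integral over $A_0$ is at most $4D\zeta\,q_i(y)=\varepsilon\,q_i(y)$.
\end{proof}

\subsection*{Where the atypical outputs come from}

\begin{lemma}\label{lem:produce}
There are measurable functions $\rho_k(x\mid y)\geq0$ such that:
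\begin{enumerate}
\item[(a)] $\int\rho_k(x\mid y)\,p_k(x)\,dx=1$ for all $k$ and $y$;
\item[(b)] the pair $(x,y)$ is $k$-safe whenever $\rho_k(x\mid y)>0$;
\item[(c)] $\sum_k\int_{B_k^c}\rho_k(x\mid y)\,q_k(y)\,dy\leq\varepsilon$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $k$ and $y$. For $\beta\geq0$, write $\alpha=\alpha_k^-(\beta)$ and consider the concave function
\[
F(\beta)=-\sum_{i\neq k}\beta_i\big(\ell^Q_{ik}(y)-2s\big)-\Lambda_P(\alpha).
\]
By Equation~\ref{eq:gapuse} and Lemma~\ref{lem:envelope},
\begin{equation}\label{eq:F}
F(\beta)+s\lVert\beta\rVert_1\leq\log\frac{q_\alpha(y)}{q_k(y)}-s\lVert\beta\rVert_1\leq\log\frac{G^Q_{k,-}(y)}{q_k(y)}<\infty .
\end{equation}
So $F$ attains its maximum on the orthant. Let $\beta$ be the maximizer of least Euclidean norm.\footnote{It is measurable in $y$, being the limit as $\eta\downarrow0$ of the unique maximizers of $F-\eta\lVert\cdot\rVert^2$, which are continuous functions of the $\ell^Q_{ik}(y)$.} The optimality conditions are
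\begin{equation}\label{eq:kkt}
\E_{P_\alpha}\ell^P_{ik}\leq\ell^Q_{ik}(y)-2s\quad\text{for all $i\neq k$, with equality if }\beta_i>0 .
\end{equation}
Let $\rho_k(\cdot\mid y)$ be the density, with respect to $P_k$, of $P_\alpha$ conditioned on $T^P_\alpha$. Then (a) holds by definition, and (b) follows from Equation~\ref{eq:kkt}.

For $x\in T^P_\alpha$, the equality cases in Equation~\ref{eq:kkt} give
\[
\log\frac{p_\alpha(x)}{p_k(x)}=-\sum_{i\neq k}\beta_i\,\ell^P_{ik}(x)-\Lambda_P(\alpha)\leq F(\beta)+s\lVert\beta\rVert_1 .
\]
With Equations~\ref{eq:typical} and~\ref{eq:F}, we get $\rho_k(x\mid y)\,q_k(y)\leq2G^Q_{k,-}(y)$ for all $x$. Integrating over $B_k^c$ and summing over $k$ gives at most $4D\zeta=\varepsilon$, which is (c).
\end{proof}

\subsection*{The exact kernel}

Let $\mathcal H$ be the set of measurable functions $y\mapsto h(y)\in[\frac12,1]^D$. It is complete for the supremum distance. For $h\in\mathcal H$, define
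\[
w_h(x)=\sum_k\int_{B_k^c}h_k(y)\,\rho_k(x\mid y)\,q_k(y)\,dy,\qquad n_k(h)=\int_{B_k}h_k\,q_k\,dy .
\]
By Lemma~\ref{lem:produce}(c) and Equation~\ref{eq:typical}, $0\leq w_h\leq\varepsilon$ and $n_k(h)\geq\frac13$. Set
\begin{align*}
K_h(y\mid x)={}&\sum_{k=1}^D\one_{B_k^c}(y)\,h_k(y)\,\rho_k(x\mid y)\,q_k(y)\\
&+\big(1-w_h(x)\big)\Big[\one_{A_0}(x)\,\kappa(y\mid x)+\sum_{k=1}^D\one_{A_k}(x)\,\one_{B_k}(y)\,\frac{h_k(y)\,q_k(y)}{n_k(h)}\Big].
\end{align*}
As a function of $y$, the first sum integrates to $w_h(x)$ and the bracket integrates to one. So $K_h$ is a transition density for every $h$.

We integrate against $p_i$ and set apart the terms with $k=i$. By Lemma~\ref{lem:produce}(a),
\begin{equation}\label{eq:ratio}
\frac1{q_i(y)}\int p_i(x)K_h(y\mid x)\,dx=h_i(y)\big(\one_{B_i^c}(y)+t_i\one_{B_i}(y)\big)+E^h_i(y),
\end{equation}
where $t_i=\int_{A_i}(1-w_h)\,p_i\,dx\,/\,n_i(h)$ does not depend on $y$, and
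\begin{align*}
E_i^h(y)={}&\sum_{k\neq i}\one_{B_k^c}(y)\,h_k(y)\int\rho_k(x\mid y)\frac{p_i(x)q_k(y)}{q_i(y)}\,dx
+\int_{A_0}\big(1-w_h(x)\big)\frac{p_i(x)\kappa(y\mid x)}{q_i(y)}\,dx\\
&+\sum_{k\neq i}\one_{B_k}(y)\,\frac{h_k(y)}{n_k(h)}\int_{A_k}\big(1-w_h(x)\big)\frac{p_i(x)q_k(y)}{q_i(y)}\,dx .
\end{align*}
The integrals in the first and third terms only involve $k$-safe pairs. By Equation~\ref{eq:safe}, each of them is at most $\varepsilon/D$. The second term is at most $\varepsilon$ by Lemma~\ref{lem:absorb}. Hence $0\leq E_i^h\leq\varepsilon+\varepsilon+3\varepsilon<\frac12$, and the map $h\mapsto(1-E^h_i)_{i\leq D}$ sends $\mathcal H$ into itself.

This map is a contraction. If $h$ and $h'$ are at distance $\tau$, then
\[
|w_h-w_{h'}|\leq\varepsilon\tau,\qquad|n_k(h)-n_k(h')|\leq\tau,\qquad\Big|\frac{h_k}{n_k(h)}-\frac{h'_k}{n_k(h')}\Big|\leq3\tau+9\tau .
\]
The three terms of $E_i^h$ therefore change by at most $\varepsilon\tau$, $\varepsilon^2\tau$ and $(12\varepsilon+3\varepsilon^2)\tau$. The total is $\frac{53}{64}\tau$.

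By Banach's theorem, there is an $h\in\mathcal H$ with $h_i=1-E_i^h$ for all $i$. For this $h$, the right-hand side of Equation~\ref{eq:ratio} equals $1+(t_i-1)\,h_i\one_{B_i}$. Its integral against $q_i$ is one, because $P_iK_h$ is a probability distribution. So $(t_i-1)\,n_i(h)=0$, which forces $t_i=1$. We conclude that $P_iK_h=Q_i$ for every $i$.\hfill$\Box$

\section{Proof that the gap cannot be reduced}\label{app:lower}

This appendix proves Theorem~\ref{th:lower}. Let $n=\lfloor\log_2(D-1)\rfloor\geq1$ and $m=\lfloor\sqrt{v/(5n)}\rfloor$. Then $\log D\leq1.4\,n$, and the assumption on $v$ gives $m\geq11$. Let $\theta_1=0\in\R^n$. Let $\theta_2,\dots,\theta_D$ run through all of $\{-m,m\}^n$, with repetitions if needed. Set $a=10^{-3}mn$ and
\[
Q_i=\cN(\theta_i,I_n),\qquad P_i=P'_i\otimes P''_i .
\]
Here $P'_i$ is the distribution on $\Z^n$ with masses proportional to $e^{-\lVert x-\theta_i\rVert^2/2}$, and $P''_i=\cN(\sqrt a\,e_i,I_D)$.

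\subsection*{The divergences}

Let $\varphi$ be the standard normal density. We use the smoothing property of lattice Gaussians \citep{micciancio2007} in its simplest form. By Poisson summation,
\[
\vartheta(t):=\sum_{z\in\Z}\varphi(z-t)=1+2\sum_{j\geq1}e^{-2\pi^2j^2}\cos(2\pi jt).
\]
Since $e^{-2\pi^2}<3\cdot10^{-9}$, the $1$-periodic function $\psi=\log\vartheta$ satisfies $|\psi|,|\psi'|,|\psi''|\leq10^{-6}$. With $\theta(\alpha)=\sum_i\alpha_i\theta_i$, completing the square gives
\[
\Lambda_{P'}(\alpha)=\Lambda_Q(\alpha)+\sum_{j=1}^n\big(\psi(\theta(\alpha)_j)-\psi(0)\big),\qquad\Lambda_{P''}(\alpha)=\frac a2\big(\lVert\alpha\rVert^2-1\big).
\]
Differentiating twice shows that $P$ and $Q$ are regular with constant $4(1+10^{-6})m^2n+2a\leq5m^2n\leq v$.

Let $\alpha\in\cA$ have its largest coordinate at $k$. Then $\sum_{i\neq k}|\alpha_i|=r(\alpha)$, so $\lVert\theta(\alpha)-\theta_k\rVert_1\leq2mn\,r(\alpha)$. As $\theta_k\in\Z^n$, it follows that $|R_\alpha(P')-R_\alpha(Q)|\leq2\cdot10^{-6}mn$. We also have $R_\alpha(P'')\geq a/2$, because $\lVert\alpha\rVert^2\leq\alpha_k$ on $\cA_0$ and $\lVert\alpha\rVert^2\geq\alpha_k$ on $\cA_k$. Using $m\geq\frac{11}{12}\sqrt{v/(5n)}$, we obtain
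\[
\gap(P,Q)\geq4\cdot10^{-4}mn\geq10^{-4}\sqrt{v\log D}.
\]

\subsection*{The absence of a kernel}

Suppose that $P\succeq Q$. Under the first hypothesis, let $(X,\sqrt a\,e_1+W)$ be the input of the kernel and $Y$ its output. Both $W$ and $Y$ are standard normal vectors. For $i\geq2$, the difference between the LLRs $\ell_{i1}$ of the input and of the output is
\[
Z_i=\langle\theta_i,X-Y\rangle+\sqrt a\,(W_i-W_1)-a .
\]
Equation~\ref{eq:coupling} gives $\E e^{Z_i}=1$. By Jensen's inequality, $\E\max_{i\geq2}Z_i\leq\log D$.

On the other hand, $\max_{i\geq2}\langle\theta_i,X-Y\rangle=m\lVert X-Y\rVert_1$, and $X\in\Z^n$. The fractional part of each coordinate of $Y$ has density $\vartheta$, so the expected distance from this coordinate to $\Z$ is at least $1/5$. Moreover,
\[
\E\max_{i\geq2}\sqrt a\,(W_1-W_i)\leq\sqrt{2a\log D}\leq a+\tfrac12\log D .
\]
Combining these bounds,
\[
\frac{mn}5\leq2a+\frac32\log D\leq0.002\,mn+2.1\,n .
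\]
This contradicts $m\geq11$.\hfill$\Box$

\section{Proof of the sample size bounds}\label{app:samples}

This appendix proves Corollary~\ref{cor:samples}. The experiments $P^{\otimes N}$ and $Q^{\otimes N}$ are $Nv$-regular and have gap $Ng$. So (i) follows from Theorem~\ref{th:main}. In (ii), the necessity of $M\leq\varrho N$ is Proposition~\ref{prop:dpi}.

For the sufficiency, we first show that $R_\alpha(P)\geq b$ on $\cA$. For $\alpha=\alpha_k^-(\beta)$, two uses of Jensen's inequality give
\[
\Lambda_P(\alpha)\geq\sum_{i\neq k}\beta_i\KL(P_k\Vert P_i)\geq2b\lVert\beta\rVert_1 .
\]
On $\cA_0$, the function $-\Lambda_P$ is concave, vanishes at the vertices, and is at least $b$ at the midpoints $(e_i+e_j)/2$. If $\max_i\alpha_i\leq\frac12$, then $\alpha$ is a convex combination of midpoints, so $-\Lambda_P(\alpha)\geq b$. If $\alpha_k>\frac12$, then
\[
\alpha=\big(1-2r(\alpha)\big)e_k+\sum_{i\neq k}2\alpha_i\,\frac{e_i+e_k}2,
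\]
so $-\Lambda_P(\alpha)\geq2b\,r(\alpha)$. In all cases, $R_\alpha(P)\geq b$.

For $M\leq\varrho N$, it follows that
\[
NR_\alpha(P)-MR_\alpha(Q)\geq(N-M/\varrho)R_\alpha(P)\geq(N-M/\varrho)\,b .
\]
Both $P^{\otimes N}$ and $Q^{\otimes M}$ are regular with constant $\max(1,\varrho)Nv$, and Theorem~\ref{th:main} concludes.\hfill$\Box$

\section{Proof of the Gaussian criterion}\label{app:gauss}

This appendix proves Theorem~\ref{th:gauss}. On $\cA_k$, Equation~\ref{eq:gaussLambda} can be rewritten as
\begin{equation}\label{eq:gaussk}
\Lambda_P(\alpha_k^-(\beta))=\frac12\Big\lVert\sum_{i\neq k}\beta_i(\mu_i-\mu_k)\Big\rVert^2+\sum_{i\neq k}\beta_id_{ik}.
\end{equation}
The same formulas hold for $Q$, with the divergences $d'_{ij}=\frac12\lVert\nu_i-\nu_j\rVert^2$.

We claim that $\lambda^2$ is the smallest $c$ such that $R_\alpha(Q)\leq cR_\alpha(P)$ on $\cA$. If $\lambda$ is finite, Equation~\ref{eq:lambda} with a single non-zero coefficient gives $d'_{ij}\leq\lambda^2d_{ij}$. So $c=\lambda^2$ works on $\cA_0$ by Equation~\ref{eq:gaussLambda}, and on $\cA_k$ by Equation~\ref{eq:gaussk}. Conversely, suppose that $c$ works. Replace $\beta$ by $t\beta$ in Equation~\ref{eq:gaussk}, divide by $t^2$, and let $t\to\infty$. This gives $\lambda^2\leq c$.

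Statement (i) now follows from Proposition~\ref{prop:dpi}. Statement (iii) follows from Corollary~\ref{cor:samples}(ii), with $\varrho=1/\lambda^2$ and $b=\Delta_{\min}^2/8$.

For (ii), note that $\sum_{i<j}\alpha_i\alpha_j=(1-\lVert\alpha\rVert^2)/2\geq r(\alpha)/2$ on $\cA_0$. With Equations~\ref{eq:gaussLambda} and~\ref{eq:gaussk}, this gives $R_\alpha(P)\geq\Delta_{\min}^2/4$ on $\cA$. The assumption forces $\lambda<1$, so both experiments are $\Delta_{\max}^2$-regular, and
\[
\gap(P,Q)\geq(1-\lambda^2)\Delta_{\min}^2/4\geq10\,\Delta_{\max}\sqrt{\log4D}.
\]
Theorem~\ref{th:main} applies.

For (iv), $\lambda_{\mathrm{aff}}$ is the smallest constant such that $\lVert\sum_ic_i\nu_i\rVert\leq\lambda_{\mathrm{aff}}\lVert\sum_ic_i\mu_i\rVert$ whenever $\sum_ic_i=0$. If $D\leq3$ and $c\neq0$, one of $c$ and $-c$ has exactly one negative coordinate. That vector is covered by Equation~\ref{eq:lambda}, so $\lambda=\lambda_{\mathrm{aff}}$. We conclude with (i) and the kernel of Equation~\ref{eq:affine}.\hfill$\Box$

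\section{Proof of the hardness of the comparison}\label{app:hard}

This appendix proves Theorem~\ref{th:hard}. We use the theorem of \citet{motzkin1965}: if a graph has adjacency matrix $C$ and clique number $\omega$, the maximum of $\beta^\top C\beta$ over probability vectors $\beta$ is $1-1/\omega$.

Take a graph with $n$ vertices and clique number $\omega$, and an integer $2\leq\omega_0\leq n$. Deciding whether $\omega<\omega_0$ is coNP-hard. Replace each vertex by $8n^2$ non-adjacent copies, and join the copies of adjacent vertices. This does not change $\omega$. Let $C$ be the new adjacency matrix. The classes are the new vertices and one extra class $0$, so $D=8n^3+1$.

Let $\eta=1/(2n^2)$. Define a symmetric matrix $\delta$ with zero diagonal by
\[
\delta_{ij}=2+C_{ij}\quad\text{for distinct }i,j\neq0,\qquad\delta_{0i}=\frac12\Big(3-\frac1{\omega_0}-\eta\Big)\in\Big[1,\frac32\Big].
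\]
Let $t=10^6D^2n^4$. For $i\neq j$, the divergences of $P$ and $Q$ are
\[
d_{ij}=t(3D+\delta_{ij}),\qquad d'_{ij}=3Dt .
\]
For a class $k$ and a vector $\beta$ indexed by the other classes, set
\[
\Gamma_k(d,\beta)=\sum_{i,j\neq k}\beta_i\beta_j\,(d_{ik}+d_{jk}-d_{ij}).
\]
This equals $-c^\top d\,c$ for the zero-sum vector $c=\sum_{i\neq k}\beta_i(e_i-e_k)$. The operator norm of $\delta$ is at most $3D$, so $-c^\top d\,c=t(3D\lVert c\rVert^2-c^\top\delta c)\geq0$. The matrix of $\Gamma_k(d,\cdot)$ is therefore a Gram matrix. It follows that $d$ is the divergence matrix of a Gaussian model, with
\[
\Gamma_k(d,\beta)=\Big\lVert\sum_{i\neq k}\beta_i(\mu_i-\mu_k)\Big\rVert^2 .
\]
The same holds for $d'$. For a probability vector $\beta$, we have
\begin{equation}\label{eq:Gamma}
\Gamma_k(d,\beta)-\Gamma_k(d',\beta)=t\,\Gamma_k(\delta,\beta),\qquad\Gamma_k(d,\beta)\leq12Dt .
\end{equation}
If $k\neq0$, every coefficient $\delta_{ik}+\delta_{jk}-\delta_{ij}$ is at least one, so $\Gamma_k(\delta,\beta)\geq1$. For $k=0$,
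\[
\Gamma_0(\delta,\beta)=1-\frac1{\omega_0}-\eta+2\lVert\beta\rVert^2-\beta^\top C\beta .
\]

Suppose that $\omega\geq\omega_0$. Take $\beta$ uniform on the copies of a clique of size $\omega_0$. Then $\beta^\top C\beta=1-1/\omega_0$ and $2\lVert\beta\rVert^2\leq\eta/2$, so $\Gamma_0(\delta,\beta)<0$. Hence $\lambda>1$, and $P\not\succeq Q$ by Theorem~\ref{th:gauss}(i).

Suppose that $\omega<\omega_0$. The Motzkin-Straus theorem gives
\[
\Gamma_0(\delta,\beta)\geq\frac1{\omega_0-1}-\frac1{\omega_0}-\eta\geq\eta
\]
for every probability vector $\beta$. By Equation~\ref{eq:Gamma}, $1-\lambda^2\geq\eta/(12D)$. Also $\Delta_{\min}^2\geq6Dt$ and $\Delta_{\max}^2\leq12Dt$. With our choice of $t$,
\[
(1-\lambda^2)\Delta_{\min}^2\geq\frac{\eta t}2\geq40\sqrt{12Dt\log4D}\geq40\,\Delta_{\max}\sqrt{\log4D}.
\]
So $P\succeq Q$ by Theorem~\ref{th:gauss}(ii).

Thus $P\succeq Q$ if and only if $\omega<\omega_0$, and both matrices are computed in polynomial time.\hfill$\Box$

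\begin{thebibliography}{99}

\bibitem[Barron et~al.(2008)]{barron2008}
A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo.
\newblock The MDL principle, penalized likelihoods, and statistical risk.
\newblock In \emph{Festschrift in Honor of Jorma Rissanen}, 2008.

\bibitem[Blackwell(1951)]{blackwell1951}
D.~Blackwell.
\newblock Comparison of experiments.
\newblock In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell.
\newblock Equivalent comparisons of experiments.
\newblock \emph{Annals of Mathematical Statistics}, 24(2), 1953.

\bibitem[Br\"ocker(2009)]{brocker2009}
J.~Br\"ocker.
\newblock Reliability, sufficiency, and the decomposition of proper scores.
\newblock \emph{Quarterly Journal of the Royal Meteorological Society}, 135, 2009.

\bibitem[Dai et~al.(2012)]{dai2012}
D.~Dai, P.~Rigollet, and T.~Zhang.
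\newblock Deviation optimal learning using greedy $Q$-aggregation.
\newblock \emph{Annals of Statistics}, 40(3), 2012.

\bibitem[DeGroot and Fienberg(1983)]{degroot1983}
M.~H. DeGroot and S.~E. Fienberg.
\newblock The comparison and evaluation of forecasters.
\newblock \emph{The Statistician}, 32, 1983.

\bibitem[Egozcue et~al.(2003)]{egozcue2003}
J.~J. Egozcue, V.~Pawlowsky-Glahn, G.~Mateu-Figueras, and C.~Barcel\'o-Vidal.
\newblock Isometric logratio transformations for compositional data analysis.
\newblock \emph{Mathematical Geology}, 35(3), 2003.

\bibitem[Farooq et~al.(2024)]{farooq2024}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel.
\newblock Matrix majorization in large samples.
\newblock \emph{IEEE Transactions on Information Theory}, 70(5), 2024.

\bibitem[Fritz(2020)]{fritz2020}
T.~Fritz.
\newblock Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups.
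\newblock arXiv:2004.13655, 2020.

\bibitem[Fritz(2021)]{fritz2021}
T.~Fritz.
\newblock Abstract Vergleichsstellens\"atze for preordered semifields and semirings II.
\newblock arXiv:2112.05949, 2021.

\bibitem[Hansen and Torgersen(1974)]{hansen1974}
O.~H. Hansen and E.~N. Torgersen.
\newblock Comparison of linear normal experiments.
\newblock \emph{Annals of Statistics}, 2(2), 1974.

\bibitem[Kolchinsky(2026)]{kolchinsky2026}
A.~Kolchinsky.
\newblock Redundancy and synergy in multivariate Gaussians via the Blackwell order.
\newblock arXiv:2610.07360, 2026.

\bibitem[Micciancio and Regev(2007)]{micciancio2007}
D.~Micciancio and O.~Regev.
\newblock Worst-case to average-case reductions based on Gaussian measures.
\newblock \emph{SIAM Journal on Computing}, 37(1), 2007.

\bibitem[Motzkin and Straus(1965)]{motzkin1965}
T.~S. Motzkin and E.~G. Straus.
\newblock Maxima for graphs and a new proof of a theorem of Tur\'an.
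\newblock \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem[Mu et~al.(2021)]{mu2021}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
\newblock From Blackwell dominance in large samples to R\'enyi divergences and back again.
\newblock \emph{Econometrica}, 89(1), 2021.

\bibitem[Murty and Kabadi(1987)]{murty1987}
K.~G. Murty and S.~N. Kabadi.
\newblock Some NP-complete problems in quadratic and nonlinear programming.
\newblock \emph{Mathematical Programming}, 39, 1987.

\bibitem[No\'e et~al.(2025)]{noe2025}
P.-G. No\'e, A.~Nautsch, D.~Matrouf, P.-M. Bousquet, and J.-F. Bonastre.
\newblock The distribution of calibrated likelihood functions on the probability-likelihood Aitchison simplex.
\newblock arXiv:2509.03365, 2025.

\bibitem[Tang and Zhang(2026)]{tang2026}
W.~Tang and H.~Zhang.
\newblock Algorithmic expert aggregation.
\newblock arXiv:2607.08744, 2026.

\bibitem[Torgersen(1991)]{torgersen1991}
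E.~Torgersen.
\newblock \emph{Comparison of Statistical Experiments}.
\newblock Cambridge University Press, 1991.

\bibitem[van Rooyen and Williamson(2014)]{vanrooyen2014}
B.~van Rooyen and R.~C. Williamson.
\newblock Le Cam meets LeCun: deficiency and generic feature learning.
\newblock arXiv:1402.4884, 2014.

\bibitem[Verhagen et~al.(2025)]{verhagen2025}
F.~Verhagen, M.~Tomamichel, and E.~Haapasalo.
\newblock Matrix majorization in large samples with varying support restrictions.
\newblock \emph{IEEE Transactions on Information Theory}, 2025.

\end{thebibliography}

\end{document}
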